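# On the Limits of Gaussian Mixture Biasing for Convex Decision Regions in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study importance sampling for the probability $\rho=e^{-L}$ that $d$-dimensional white Gaussian noise leaves a convex decision region. The biasing density may be any mixture of Gaussians with covariances at least $\sigma^2I$, $0<\sigma\le1$, designed with full knowledge of the region. For small $\rho$ and the worst region, the logarithm of the simulation cost, measured by the second moment, is of order $\min\{\sigma^2d,\sigma^2\sqrt{dL},L\}+\log(2+\sigma^2L)$, up to an additive constant. For $d\le1/\rho$, the logarithm of the gain over direct simulation is of order $\min\{L,L^2/(\sigma^4d)\}$, up to a vanishing additive term. These laws give the component widths that are necessary and sufficient for bounded relative error, for efficiency, and for an unbounded gain. For mean shifts ($\sigma=1$) and $d\ge2$, the one-parameter density of Bucklew and Radeke already attains the optimal order of the worst-case logarithmic gain.**

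***Index Terms*—Convex decision regions, Gaussian mixtures, importance sampling, lower bounds, Monte Carlo simulation.**

## I. INTRODUCTION

Reliable receivers make errors too rarely for direct simulation to count them. Importance sampling draws the noise from a biasing density under which errors are common, and weights each run by a likelihood ratio. In Gaussian noise the biasing density is usually a mixture of Gaussians, which is easy both to sample and to evaluate.

The classical theory supports this choice. Sadowsky and Bucklew [18] gave conditions under which a finite mixture of mean shifts is asymptotically efficient; see also [19]. Omitting a component can destroy efficiency [10]. Bucklew and Radeke [7] asked which mixing distribution to use when the error set has infinitely many minimum rate points. They proved that a uniform shift over a sphere of the right radius is always efficient. Their density has one scalar parameter in any dimension, and the idea was developed further in [6].

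These results fix the system and let the noise vanish. A designer instead faces a given error probability and a given dimension, and may know much more about the error set than one radius. How much better can this designer do by choosing the mixing distribution freely, or by narrowing the components?

Earlier work answers parts of this question. Bai, Dieker, and Lam [2] give examples in which exponential tilting has a relative error that is polynomial in the rarity parameter, with a degree that depends on the dimension. The regularization theorem of Eldan and Lee [9] and Lehec [14] limits how well a Gaussian-smoothed density can fit a rare set, by a factor of order $\sqrt L$. Lorek *et al.* [15] guarantee a finite variance by keeping every component covariance above half the noise covariance. Beh and Morio [3] observe that a narrow component at the boundary helps for a half-space. To our knowledge, the best performance of the whole mixture class, as a function of rarity, dimension, and width, has not been determined.

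In this paper, we determine it for the worst convex decision region, up to constant factors in the exponents. Convex regions include those of maximum-likelihood receivers. As $L=\log(1/\rho)\to\infty$, three thresholds for the component standard deviation $\sigma$ emerge.

| Goal, on every convex region | Attainable if and only if |
|---|---|
| Bounded relative error | $\sigma^4L(L+d)=O(1)$ |
| Efficiency | $\sigma^4d=o(L)$ |
| Gain over direct simulation tending to infinity (for $d\le1/\rho$) | $\sigma^4d=o(L^2)$ |

In particular, for $L^2\ll d\le1/\rho$ there is a correlation receiver on which no mixture of mean shifts improves on direct simulation by more than a factor $1+o(1)$. For mean shifts, the density of [7] reaches the last two thresholds, so knowledge of the region moves neither of them.

Section II defines the problem. Section III states the theorems, Section IV gives examples, and Section V discusses their scope. The proofs are in the Appendix.

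## II. PROBLEM SETUP AND PRELIMINARIES

Whitening preserves convexity, so we take the noise to be a standard Gaussian vector $Z$ in $\mathbb R^d$. We write $\gamma$ for its law and density, and $\gamma_v$ for those of $\sqrt vZ$. The scalar Gaussian density and tail are $\varphi$ and $Q$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Throughout, $\rho\le\rho_0$ for a sufficiently small absolute constant $\rho_0$. We put
$$L=\log(1/\rho),\qquad \beta=Q^{-1}(\rho),\qquad\text{so that}\qquad L+1\le\beta^2\le2L .$$
Let $\mathcal A(\rho,d)$ be the class of error sets $A\subset\mathbb R^d$ with $\gamma(A)=\rho$ whose complement is closed and convex.

For $0<\sigma\le1$, let $\mathcal M_\sigma$ be the class of densities of $\Theta+\sigma Z$, where $\Theta$ is any random vector independent of $Z$. This class contains every finite or continuous mixture of Gaussians with covariances at least $\sigma^2I$, including $\gamma$ itself. The class $\mathcal M_1$ consists of the mixtures of mean shifts.

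A run draws $X$ from $q$ and returns $1_A(X)\gamma(X)/q(X)$. This has mean $\rho$ and second moment
$$F_q(A)=\int_A\frac{\gamma(x)^2}{q(x)}\,dx .$$
The number of runs needed for a given relative standard deviation is proportional to $F_q(A)/\rho^2-1$. Define
$$F^*=\sup_{A\in\mathcal A(\rho,d)}\ \inf_{q\in\mathcal M_\sigma}F_q(A),\qquad V=\frac{F^*}{\rho^2},\qquad G=\frac{\rho}{F^*}.$$
The density is chosen *after* the set. We call $V$ the *cost* and $G$ the *gain*. Both are at least one, and $VG=1/\rho$. *Efficiency* means $\log V=o(L)$, which is the criterion of [7] with the dimension allowed to vary.

We use three facts. First, if $h\ge0$ is bounded and vanishes off $A$, the Cauchy–Schwarz inequality gives, for every $q\in\mathcal M_\sigma$,
$$F_q(A)\ge\frac{(\int h\,d\gamma)^2}{\int h^2q\,dx}\ge\frac{(\int h\,d\gamma)^2}{\sup_\theta E\,h(\theta+\sigma Z)^2}.\tag{1}$$

Second, every $x\in A$ lies on the boundary of a half-space contained in $A$. In particular, $\|x\|\ge\beta$ on $A$.

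Third, a closed convex set $K$ with $\gamma(K)=1-Q(b)$, $b>0$, satisfies $\gamma(rK)\ge1-Q(rb)$ for $r\ge1$ (Landau and Shepp [12]). Since $Q(b)e^{b^2/2}$ is decreasing, it follows that if $P(y+sZ\in A)=Q(b)$ with $b>0$, then
$$P(y+s'Z\in A)\le Q(b)\exp\Big[-\frac{b^2}{2}\Big(\frac{s^2}{s'^2}-1\Big)\Big],\qquad 0<s'\le s.\tag{2}$$

Our hard examples all have the form
$$A=\Big\{x:\max_{v\in\mathcal C}\langle v,x\rangle>b\Big\},\qquad \mathcal C\text{ a finite set of unit vectors},\quad b>0.\tag{3}$$
This is the false-alarm set of a bank of correlators. It is also the maximum-likelihood error set when $0$ is sent and the competing signals are $2bv$, $v\in\mathcal C$.

## III. OPTIMAL MIXTURE ESTIMATORS

We begin with the cost.

*Theorem 1:* Let $\rho\le\rho_0$, $d\ge1$, and $0<\sigma\le1$. Put
$$D=\min\{\sigma^2d,\ \sigma^2\sqrt{dL},\ L\}.$$
Then
$$c\,[D+\log(2+\sigma^2L)]\le\log(2V)\le C\,[D+\log(2+\sigma^2L)].$$
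The lower bound is witnessed by a set of the form (3).

Once $D$ is of order $L$, Theorem 1 does not say whether biasing helps at all. The next theorem does.

*Theorem 2:* Let $\rho\le\rho_0$, $1\le d\le1/\rho$, and $0<\sigma\le1$. Put
$$\kappa=\min\Big\{L,\ \frac{L^2}{\sigma^4d}\Big\}.$$
Then
$$\frac{\kappa}{144}-\rho^{1/11}\le\log G\le C\kappa+\rho^{1/11}.$$
The upper bound is witnessed by a set of the form (3).

*Corollary 1:* Let $\rho\to0$, with $d$ and $\sigma$ depending arbitrarily on $\rho$.

a) $V$ is bounded if and only if $\sigma^4L(L+d)$ is bounded.

b) $\log V=o(L)$ if and only if $\sigma^4d=o(L)$.

c) Suppose $d\le1/\rho$. Then $G\to\infty$ if and only if $\sigma^4d/L^2\to0$, and $G\to1$ if and only if $\sigma^4d/L^2\to\infty$.

For a), consider $d\le L$ and $d>L$ separately in Theorem 1. For b), note that $\min\{z,1\}\le D/L\le\sqrt z$ with $z=\sigma^4d/L$. Part c) is immediate from Theorem 2.

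Now let $U$ be uniform on the unit sphere, and let $q^\alpha\in\mathcal M_1$ be the density of $Z+\alpha U$. This is the universal density of [7], whose parameter is $r=\alpha^2/2$ in our normalization.

*Theorem 3:* Let $\rho\le\rho_0$ and $d\ge2$.

a) There is a radius $\alpha$, depending only on $\rho$ and $d$, such that every $A\in\mathcal A(\rho,d)$ satisfies
$$\log\frac{\rho}{F_{q^\alpha}(A)}\ge\frac1{36}\min\Big\{L,\frac{L^2}{d}\Big\}.$$

b) If $d\le L$, every such $A$ satisfies $F_{q^\beta}(A)/\rho^2\le C\sqrt L\,(2e^2L/d)^{d/2}$. Hence $q^\beta$ is efficient when $d=o(L)$.

*Remark 1:* The failure in Corollary 1c) is not an artifact of the second-moment criterion. Suppose $d\le1/\rho$ and $\sigma^4d/L^2\to\infty$. On the sets we construct, the average $\hat\rho$ of $o(1/\rho)$ runs satisfies $\hat\rho/\rho\to0$ in probability. This remains true if a new density in $\mathcal M_\sigma$ is chosen adaptively before each run, and each run is weighted by its own likelihood ratio.

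*Remark 2:* The hard sets rest on a local obstruction. Conditioning on an error tilts the noise by the exponential of a maximum of correlations. The tilted density has a corner wherever the two largest correlations cross, and a fourth-derivative test distinguishes this corner from every sufficiently wide Gaussian. A random code places a constant fraction of the mass near such corners. Independent blocks amplify the discrepancy, and random rotations then leave the biasing density little to exploit except $\|x\|$.

The random code is modeled on Nazarov's polytope of large Gaussian perimeter [16]. The rotation step is a soft-covering argument in the spirit of [11]. On the positive side, we use classical variance scaling [20]. The related idea that the norm is informative about a convex set appears in [8].

## IV. EXAMPLES

*Example 1 (Fixed Dimension):* Take $\sigma=1$, and draw the shift from the noise law conditioned on $A$. By (4) in the Appendix, this mixing distribution gives
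$$F_q(A)/\rho^2\le C\,2^{d/2}\sqrt{d+L}$$
for every convex decision region, whatever its set of minimum rate points. A half-space forces a cost of at least $c\sqrt L$. Thus $V$ is of order $\sqrt L$ for fixed $d$. Theorem 1 shows that an exponential dependence on $d$ is unavoidable for $d\le L$.

*Example 2 (A Fixed Error Exponent):* Let $\rho=e^{-\lambda d}$ with $\lambda>0$ fixed and $d\to\infty$, as for block codes. For fixed $\sigma$, Theorem 1 gives
$$c\le\frac{\log V}{d\,\min\{\sigma^2,\sigma^2\sqrt\lambda,\lambda\}}\le C$$
for all large $d$. Every fixed covariance floor, including the floor $\sigma^2=1/2$ of [15], therefore entails a worst-case cost exponential in the block length. Any sequence $\sigma\to0$ restores efficiency. Bounded relative error requires $\sigma^2=O(1/d)$.

*Example 3 (A Long Correlator Bank):* Let $d=\lceil L^3\rceil$. Theorem 2 supplies sets of the form (3) on which every mixture of mean shifts has gain at most $1+o(1)$. Yet each set is the union of the half-spaces at its minimum rate points $bv$, so the mixture of [18] is efficient if we freeze the set and let the noise vanish. At the stated operating point, the worst-case gain tends to infinity only for $\sigma=o(L^{-1/4})$. Efficiency requires $\sigma=o(L^{-1/2})$, and bounded relative error requires $\sigma=O(L^{-1})$.

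## V. DISCUSSION

The density of [7] ignores the shape of the error set, so one might blame its loss of efficiency in high dimension on that ignorance. For the worst convex region, the cause lies in the width of its components. Optimizing over all mixing distributions changes neither the efficiency threshold nor the order of the logarithmic gain. Narrowing the components to width $\sigma$ multiplies both dimension thresholds by $\sigma^{-4}$, and no choice of weights or centers does better.

The results have three limitations. They concern the worst region, and our hard codes are random constructions with a very large number of words. The constants in these constructions are far too large for numerical use. Finally, the densities used to prove achievability in Theorems 1 and 2 depend on $A$, and we do not claim that they are easy to generate.

The lower bounds do not apply to densities with sharp edges, such as the conditional mixtures of [17] or the boundary-adapted densities of [21]. They quantify how much of that sharpness a Gaussian mixture must reproduce.

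## APPENDIX

### A. Proof of the Upper Bound in Theorem 1

Fix $A\in\mathcal A(\rho,d)$. Let $Y\sim\gamma$ and $X=Y+\sigma Z$. Let $q\in\mathcal M_\sigma$ be the density of $X$ given $Y\in A$. With $v=1+\sigma^2$,
$$q(x)=\gamma_v(x)\,P(Y\in A\mid X=x)/\rho .$$
Given $X=x$, the vector $Y$ is Gaussian with mean $x/v$ and covariance $(\sigma^2/v)I$. For $x\in A$, the half-space through $x$ contained in $A$ thus has conditional probability at least $Q(z)$, where $z=\sigma\|x\|/\sqrt v$.

We have $\gamma_v(x)/\gamma(x)=v^{-d/2}e^{z^2/2}$ and $e^{z^2/2}Q(z)\ge c/(1+z)$. Hence $\gamma/q\le C\rho v^{d/2}(1+\sigma\|x\|)$ on $A$. By Jensen's inequality,
$$\tfrac14E[\|Y\|^2\mid Y\in A]\le\log\big(Ee^{\|Y\|^2/4}/\rho\big)\le d+L.$$
Therefore
$$F_q(A)/\rho^2\le C(1+\sigma^2)^{d/2}\big(1+\sigma\sqrt{d+L}\big).\tag{4}$$
This proves the bound for $d\le L$, where $D=\sigma^2d$.

Now let $d>L$, and put $p=\sqrt{L/d}\,/(2\sigma^2)$. If $p\le1$, then $L\le2D$, and $q=\gamma$ suffices.

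If $p>1$, put $s^2=1-\sigma^2>1/2$. Take $Y\sim\gamma_{s^2}$, so that $X=Y+\sigma Z\sim\gamma$. Let $q$ be the density of $X$ given $Y/s^2\in A$. Given $X=x$, the vector $Y/s^2$ is Gaussian with mean $x$. For $x\in A$ it therefore lies in $A$ with probability at least $1/2$. It follows that
$$F_q(A)\le2\rho\,P(Z/s\in A)=2\rho\int_A\Lambda\,d\gamma,\qquad \Lambda(x)=s^de^{\sigma^2\|x\|^2/2}.$$
Since $p\sigma^2\le1/2$,
$$\int\Lambda^pd\gamma=(1-\sigma^2)^{pd/2}(1-p\sigma^2)^{-d/2}\le e^{dp^2\sigma^4/2}=e^{L/8}.$$
Hölder's inequality gives $F_q(A)/\rho^2\le2e^{9L/(8p)}=2\exp(\tfrac94\sigma^2\sqrt{dL})$. Here $D=\sigma^2\sqrt{dL}$, so the proof is complete. ∎

### B. Proof of the Lower Bound in Theorem 2

Fix $A\in\mathcal A(\rho,d)$ and set
$$\epsilon=\frac1{12}\min\Big\{1,\sqrt{\frac Ld},\frac{L}{\sigma^2d}\Big\},\qquad v=\frac1{1+\epsilon},\qquad q_1=\gamma_{1/(1-\epsilon)}\in\mathcal M_1 .$$
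Then $\epsilon L/\sigma^2\ge\kappa/12$, and
$$\epsilon^2d\le\frac L{144},\qquad \epsilon^2d-\frac{\epsilon L}{6\sigma^2}\le-\frac\kappa{144},\qquad q_1\gamma_v=(1-\epsilon^2)^{d/2}\gamma^2\ge e^{-\epsilon^2d}\gamma^2.\tag{5}$$
If $\sigma^2>1/2$, then (2) and (5) give
$$F_{q_1}(A)\le e^{\epsilon^2d}\gamma_v(A)\le\rho e^{\epsilon^2d-\epsilon L/2}\le\rho e^{-\kappa/144}.$$

Suppose instead that $\sigma^2\le1/2$. Let $Y\sim\gamma_{v-\sigma^2}$ and $s^2=\sigma^2+1-v$. Then $X=Y+\sigma Z\sim\gamma_v$ and $Y+sZ\sim\gamma$. Define
$$H=\{y:P(y+sZ\in A)\ge\sqrt\rho\}.$$
Markov's inequality gives $P(Y\in H)\le\sqrt\rho$. This probability is positive because $A$ contains a half-space.

For $y\notin H$, we have $P(y+sZ\in A)=Q(b)$ with $b>0$ and $b^2\ge L/2$. Apply (2) with $s'=\sigma$, use $1-v\ge2\epsilon/3$, and average over $Y$. The result is
$$P(X\in A,\ Y\notin H)\le\rho\,e^{-\epsilon L/(6\sigma^2)}.\tag{6}$$

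Let $q_2$ be the density of $X$ given $Y\in H$. Put $\eta=\rho^{1/8}$ and $q=(1-\eta)q_1+\eta q_2\in\mathcal M_\sigma$. Define
$$A'=\{x\in A:P(Y\in H\mid X=x)<\eta\}.$$
The left side of (6) is at least $(1-\eta)\gamma_v(A')$. Hence, by (5),
$$\int_{A'}\frac{\gamma^2}{q}\,dx\le\frac{e^{\epsilon^2d}\gamma_v(A')}{1-\eta}\le\frac{\rho\,e^{-\kappa/144}}{(1-\eta)^2}.$$
On $A\setminus A'$ we have $q_2\ge\eta\gamma_v/\sqrt\rho$. The arithmetic–geometric mean inequality and (5) give
$$q\ge\sqrt{\eta q_1q_2}\ge\rho^{-1/8}e^{-\epsilon^2d/2}\gamma\ge\rho^{-1/9}\gamma .$$
Adding the two contributions and using $\kappa\le L$,
$$F_q(A)/\rho\le(1-\eta)^{-2}e^{-\kappa/144}+\rho^{1/9}\le(1+\rho^{1/11})e^{-\kappa/144}.\qquad∎$$

### C. Proof of Theorem 3

We have $q^\alpha(x)/\gamma(x)=e^{-\alpha^2/2}M(\alpha\|x\|)$, where $M(z)=Ee^{zU_1}$ and $M'/M=I_{d/2}/I_{d/2-1}$. For $d\ge2$, Amos [1] proved that this ratio of modified Bessel functions is at least $2z/(d+\sqrt{d^2+4z^2})$. The last expression is the derivative in $z$ of $\max_{0\le t<1}[tz+\frac d2\log(1-t^2)]$. Integrating from $z=0$ gives $M(z)\ge(1-t^2)^{d/2}e^{tz}$ for all $t\in[0,1)$. Thus
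$$F_{q^\alpha}(A)\le(1-t^2)^{-d/2}e^{\alpha^2/2}\int_Ae^{-t\alpha\|x\|}d\gamma .\tag{7}$$

For b), take $\alpha=\beta$ and $t=1-d/\beta^2$. Then use $\|x\|\ge\beta$ on $A$, together with $1-t^2\ge d/\beta^2$ and $e^{-\beta^2/2}\le C\beta\rho$.

For a), put $R=(\beta^2+\|Z\|^2)^{1/2}$. By (2), for every $u\ge0$,
$$\int_Ae^{-u\|x\|^2/2}d\gamma=(1+u)^{-d/2}\gamma_{1/(1+u)}(A)\le\rho\,Ee^{-uR^2/2}.$$
For $\lambda>0$, the function $r\mapsto e^{-\lambda r}$ on $[0,\infty)$ is a positive mixture of the functions $e^{-ur^2/2}$. Hence $\int_Ae^{-\lambda\|x\|}d\gamma\le\rho Ee^{-\lambda R}$.

Since $R$ is a 1-Lipschitz function of $Z$, we have $\operatorname{Var}R\le1$ and $Ee^{-\lambda R}\le e^{-\lambda ER+\lambda^2/2}$ [4]. In particular, $ER\ge\sqrt{d+L}$. Choose
$$t^2=\epsilon=\min\{1/2,\ L/(6d)\},\qquad \alpha=t\sqrt{d+L}\,/(1+\epsilon).$$
Then (7) yields
$$\log\frac{F_{q^\alpha}(A)}\rho\le-\frac d2\log(1-\epsilon)-\frac{\epsilon(d+L)}{2(1+\epsilon)}\le\epsilon^2d-\frac{\epsilon L}3\le-\frac{\epsilon L}6.\qquad∎$$

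### D. A Block That No Wide Mixture Can Imitate

*Lemma 1:* There are absolute constants $C_0,a_0,c_0>0$, with $a_0\ge4$ and $a_0^2\ge2C_0$, for which the following holds. Let $a\ge a_0$, and let $n$ be an integer with $C_0a^2\le n\le a^4$. There exist unit vectors $g_1,\dots,g_M\in\mathbb R^n$ and a Borel function $\psi:\mathbb R^n\to[-1,1]$ such that, with
$$f(x)=\frac a2\max_i\langle g_i,x\rangle,\qquad d\nu=\frac{e^f\,d\gamma}{\int e^fd\gamma},$$

i) $E\psi(\theta+\sigma Z)\le0$ for all $\theta\in\mathbb R^n$ and all $\sigma\ge4/a$;

ii) $\int\psi\,d\nu\ge c_0$;

iii) $\operatorname{Var}_\nu f$ and the relative entropy $\mathrm{KL}(\nu\|\gamma)$ are at most $Ca^4/n$.

*Proof:* We take $C_0$ sufficiently large, and then $a_0$ sufficiently large.

*Step 1: A scalar test.* Let $\xi(w)=(1-w^2)_+^5$ and $\chi=-\xi^{(4)}-\xi$. The function $\chi$ is bounded and vanishes off $[-1,1]$. A Gaussian density $\phi$ with any mean and standard deviation $s\ge2$ satisfies $\phi^{(4)}\ge-6s^{-4}\phi\ge-\phi$, because $z^4-6z^2+3\ge-6$. Integration by parts gives
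$$\int\chi\phi\,dw=-\int\xi\,(\phi^{(4)}+\phi)\,dw\le0.\tag{8}$$

In contrast, $h(w)=e^{|w|/2}$ has distributional derivative $h^{(4)}=h/16+\delta_0/4+\delta_0''$. Since $\xi''(0)=-10$ and $\int_{-1}^1h<3$,
$$\int\chi h=10-\frac14-\frac{17}{16}\int\xi h>6>\int_{-1}^1h .$$
The inequality between the outer terms survives multiplication of both integrands by $e^{-w^2/(2s^2)}$ for large $s$. Thus a centered Gaussian $w$ with standard deviation at least $a_0/2$ satisfies
$$E[\chi(w)e^{|w|/2}]\ge E[1_{\{|w|\le1\}}e^{|w|/2}].\tag{9}$$

*Step 2: A test for any code.* Fix unit vectors $g_1,\dots,g_M$. For each pair $i<j$ with $\|g_i-g_j\|\ge1$, put $w_{ij}=\frac a2\langle g_i-g_j,x\rangle$. Let $y_{ij}$ be the projection of $x$ onto $(g_i-g_j)^\perp$. Let $\omega_{ij}$ be the indicator that
$$a\langle g_i,y_{ij}\rangle>a\langle g_l,y_{ij}\rangle+3\quad\text{for all }l\ne i,j,$$
and put $\Omega_{ij}=\{x:|w_{ij}|\le1,\ \omega_{ij}=1\}$.

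Since $g_i+g_j\perp g_i-g_j$, the numbers $a\langle g_i,x\rangle$ and $a\langle g_j,x\rangle$ equal $a\langle g_i,y_{ij}\rangle\pm w_{ij}$. Also $a\|x-y_{ij}\|\le2|w_{ij}|$. On $\Omega_{ij}$, therefore, the correlations with $g_i$ and $g_j$ strictly exceed all the others, and
$$f(x)=\tfrac a2\langle g_i,y_{ij}\rangle+\tfrac12|w_{ij}|.\tag{10}$$
In particular, the sets $\Omega_{ij}$ are disjoint. Let $\Omega$ be their union, and define
$$\psi=\|\chi\|_\infty^{-1}\sum\chi(w_{ij})\,\omega_{ij},$$
with the sum over the same pairs. Disjointness gives $|\psi|\le1$.

For $x=\theta+\sigma Z$, the variables $w_{ij}$ and $y_{ij}$ are independent, and $w_{ij}$ has standard deviation at least $a\sigma/2\ge2$. Thus (8) proves i). Under $\gamma$, the same independence, with (9) and (10), gives
$$\int\psi\,d\nu\ge\nu(\Omega)/\|\chi\|_\infty.\tag{11}$$

*Step 3: A random code.* Put
$$\tau=a/\sqrt n\le C_0^{-1/2},\qquad \zeta=a\tau\ge1,\qquad \Sigma=\{x:\tfrac12\sqrt n\le\|x\|\le\tfrac32\sqrt n\}.$$
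Note that $\zeta^2=a^4/n$. One coordinate of a uniform unit vector has density $p_n(t)\propto(1-t^2)_+^{(n-3)/2}$, with $p_n\le\sqrt n$. Take $M=\lceil a\sqrt n/p_n(\tau)\rceil\ge a$ independent uniform unit vectors $g_i$.

Fix $x\in\Sigma$. Put $u_i=a\langle g_i,x\rangle-\zeta\|x\|$ and $u^*=\max_iu_i$, so that $f=(u^*+\zeta\|x\|)/2$. The $u_i$ are independent with density $\lambda/M$, where
$$\lambda(u)=\frac{Mp_n(t)}{a\|x\|},\qquad t=\tau+\frac u{a\|x\|},\qquad (\log\lambda)'(u)=-\frac{(n-3)t}{a\|x\|(1-t^2)} .$$
We have $\lambda(0)\in[2/3,4]$. For $u\ge0$ in the support, $(\log\lambda)'\le-0.6$. For $u\in[-5,1]$, we have $0\le t\le1.1\tau\le1/2$, so $|(\log\lambda)'|\le3$. Consequently,
$$\int_0^1\lambda\ge c,\qquad\int_{-5}^\infty\lambda\le C,\qquad E\big[(1+u^{*2})e^{u^*/2}\big]\le C.\tag{12}$$
The last bound follows from $P(u^*>u)\le7e^{-0.6u}$ for $u\ge0$.

The probability that two values $u_i,u_j$ lie in $[0,1]$ and all the others lie below $-5$ is
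$$\binom M2\Big(\frac1M\int_0^1\lambda\Big)^2\Big(1-\frac1M\int_{-5}^\infty\lambda\Big)^{M-2}\ge c,$$
since $M\ge a_0$. Condition on values $u_1,\dots,u_M$ of this kind. The components of $g_i,g_j$ orthogonal to $x$ are independent and symmetric. Hence, with probability at least $1/2$, we have $\langle g_i,g_j\rangle\le1/4$, and so $\|g_i-g_j\|\ge1$. In that case $|w_{ij}|\le1/2$ and $\omega_{ij}=1$, so $x\in\Omega$, and $f(x)\ge\zeta\|x\|/2$. Integrating over $\Sigma$,
$$EN\ge cW,\qquad\text{where}\quad N=\int_\Omega e^fd\gamma,\quad W=\int_\Sigma e^{\zeta\|x\|/2}d\gamma .\tag{13}$$

*Step 4: Moments and choice of the code.* Let $r(s)$ be the mean of $\|x\|$ under the probability measure proportional to $1_\Sigma e^{s\|x\|}\gamma$. The density of $\|x\|$ is supported on an interval, where its logarithm has second derivative at most $-1$. Such a density has variance at most one [5], and hence $r'(s)\le1$. Put
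$$f_0=\tfrac12\zeta\,r(\zeta/2),\qquad N'=\int\big[1+\zeta^{-2}(f-f_0)^2\big]e^fd\gamma .$$
By (12) and the variance bound, the part of $N'$ over $\Sigma$ has expectation at most $CW$.

Everywhere, $|f|\le\tau(n+\|x\|^2)/4$ and $0\le f_0\le\tau n/4$. Since $1+y^2\le e^{|y|}$, the integrand is at most $e^{\tau(n+\|x\|^2)}$. We also have $\gamma(\Sigma^c)\le2e^{-n/10}$. By Cauchy–Schwarz, the part of $N'$ off $\Sigma$ is at most
$$\sqrt2\,e^{-n/20}e^{\tau n}(1-4\tau)^{-n/4}\le1\le2W .$$
Thus $EN'\le CW$. In view of (13), some realization of the code satisfies $N\ge c(N'+W)$. Fix it.

Since $N\le\int e^fd\gamma\le N'$, this code has
$$\nu(\Omega)\ge c,\qquad\int(f-f_0)^2d\nu\le C\zeta^2,\qquad\int e^fd\gamma\ge cW.$$
The first bound and (11) prove ii). The second bounds the variance. Finally, Jensen's inequality gives $W\ge\frac12e^{\zeta r(0)/2}$, so
$$\mathrm{KL}(\nu\|\gamma)=\int f\,d\nu-\log\int e^fd\gamma\le\frac\zeta2\big[r(\zeta/2)-r(0)\big]+C\zeta\le C\zeta^2.\qquad∎$$

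### E. Proof of the Lower Bound in Theorem 1

From now on, $a=a_0/\sigma$.

*Lemma 2:* There are absolute constants $c_1,C_1>0$ with the following property. Let $n$ be as in Lemma 1, let $k\ge1$ be an integer, and let $0<p\le\exp(-C_1ka^4/n)$. In every dimension $d\ge kn+1$, there are a set $A_0$ of the form (3) and a Borel set $T\subset A_0$, both depending only on the first $kn+1$ coordinates, such that
$$\gamma(A_0)=p,\qquad\gamma(T)\ge(1-60e^{-c_1k})\,p,\qquad\sup_\theta P(\theta+\sigma Z\in T)\le e^{-c_1k}.$$

*Proof:* Write those coordinates as $(x^{(1)},\dots,x^{(k)},x_0)$, with $x^{(l)}\in\mathbb R^n$. Take $\mu\ge1$ with $\mu^2\ge2k\operatorname{Var}_\nu f$, and set
$$S=\sum_{l=1}^kf(x^{(l)})+\mu x_0,\qquad\pi=\nu^{\otimes k}\otimes N(\mu,1),\qquad A_0=\{S>E_\pi S\}.$$
The function $S$ is a maximum of finitely many linear forms of equal norm. So $A_0$ has the form (3) whenever $\gamma(A_0)<1/2$.

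Let $I=k\,\mathrm{KL}(\nu\|\gamma)+\mu^2/2$ and $\Xi=\sum_l(f(x^{(l)})-E_\nu f)$. Then $d\gamma/d\pi=e^{-I-(S-E_\pi S)}$. For any event $H$ determined by the $k$ blocks, integration over $x_0$ gives
$$\gamma(A_0\cap H)=\frac{e^{-I}}\mu\,E_\pi\Big[1_H\int_0^\infty e^{-s}\varphi\Big(\frac{s-\Xi}\mu\Big)ds\Big]\le\frac{e^{-I}}\mu\,\pi(H).$$
By Chebyshev's inequality, $\pi(|\Xi|\le\mu)\ge1/2$. Restricting the integral to $s\le1$ and using $\frac12(1-e^{-1})\varphi(2)>1/60$, we get $\gamma(A_0)\ge e^{-I}/(60\mu)$. Hence
$$\gamma(H\mid A_0)\le60\,\pi(H).\tag{14}$$

By Lemma 1 iii), the least admissible $\mu$ gives $\gamma(A_0)\ge\exp(-C_1ka^4/n)$. The probability $\gamma(A_0)$ is continuous in $\mu$ and tends to zero as $\mu\to\infty$. Choose $\mu$ so that it equals $p$.

Let $T=A_0\cap\{\sum_l\psi(x^{(l)})\ge c_0k/2\}$ and $c_1=c_0^2/8$. The summands lie in $[-1,1]$. Under $\pi$, they are independent with means at least $c_0$. For $x=\theta+\sigma Z$, they are independent with means at most zero. Hoeffding's inequality [4] and (14) give the two claims about $T$. ∎

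To prove the theorem, let $n$ be the integer in $[C_0a^2,a^4]$ nearest to $a^2\sqrt{d/L}$, and put
$$k=\Big\lfloor\min\Big\{\frac{d-1}n,\ \frac{Ln}{C_1a^4}\Big\}\Big\rfloor .$$
In the ranges $d\le L$, $L\le d\le a^4L$, and $d\ge a^4L$, the integer $n$ is of order $a^2$, $a^2\sqrt{d/L}$, and $a^4$, respectively. In each case $k\ge cD-2$.

If $e^{c_1k}\ge120$, apply Lemma 2 with $p=\rho$, and then (1) with $h=1_T$. This gives $V\ge e^{c_1k}/4$. Otherwise use $V\ge1$. In both cases $\log V\ge cD-C$.

Next take $A=\{x_1>\beta\}$ and $T=\{\beta<x_1\le\beta+1/\beta\}$. Then $\gamma(T)\ge(1-e^{-1})\rho$, while $P(\theta+\sigma Z\in T)\le1/(\sigma\beta)$ for all $\theta$. By (1), $V\ge c\sigma\sqrt L$.

Since $\log(2V)\ge\log2$, the additive constants in these two bounds can be absorbed by decreasing $c$. The larger of the two bounds proves the theorem. ∎

### F. Proof of the Upper Bound in Theorem 2

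We may assume $\kappa\le c_2L$ for a small absolute constant $c_2<1$. Otherwise the trivial bound $F_q(A)\ge\rho^2$ gives $\log G\le L\le\kappa/c_2$. Thus $\kappa=L^2/(\sigma^4d)$ and $d\ge L/(c_2\sigma^4)$. In particular, $1/\sigma\le d\le1/\rho$.

Apply Lemma 2 with
$$n=\lfloor a^4\rfloor,\qquad k=\lceil11L/c_1\rceil,\qquad p=\rho^2e^{-2C_1k}.$$
The number $m=kn+1$ is at most $CL/\sigma^4$, so $m+4\le d/2$ if $c_2$ is small. Put $J=\lfloor\rho/p\rfloor$ and $\rho'=J\gamma(T)$. Then
$$(1-2\rho)\rho\le\rho'\le\rho,\qquad\gamma(T)\ge e^{-CL},\qquad\sup_\theta P(\theta+\sigma Z\in T)\le\rho^{10}.\tag{15}$$
Let $O_1,\dots,O_J$ be independent Haar orthogonal matrices on $\mathbb R^d$, and put $T_*=\bigcup_jO_jT$. The function $\ell(x)=P(x\in O_1T)/\gamma(T)$ is radial, and $\int\ell\,d\gamma=1$.

*Step 1: The norm reveals little.* The number $B=\int\sqrt\ell\,d\gamma$ is the Bhattacharyya coefficient between the law of $\|Z\|^2$ and its conditional law given $Z\in T$. These are the laws of $R_0+Y$ and $R_1+Y$, where the following three variables are independent:

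- $Y\sim\chi^2_N$, with $N=d-m$;
- $R_0\sim\chi_m^2$;
- $R_1$, distributed as $\sum_{i\le m}Z_i^2$ given $Z\in T$.

The bound $P(|R_0-m|\ge2\sqrt{mt}+2t)\le2e^{-t}$ of [13], together with $\gamma(T)\ge e^{-CL}$, gives
$$E(R_1-R_0)^2\le C(mL+L^2)\le CL^2/\sigma^4 .$$
For $h\ge0$, the Bhattacharyya coefficient between $Y$ and $Y+h$ is
$$e^{-h/4}E\Big(1+\frac hY\Big)^{(N-2)/4}\ge\exp\Big(-\frac{h^2}{8(N-4)}\Big).$$
Here we used Jensen's inequality, $\log(1+z)\ge z-z^2/2$, and the moments $EY^{-1}=1/(N-2)$ and $EY^{-2}=1/((N-2)(N-4))$.

The coefficient is jointly concave in the two laws. Averaging over $(R_0,R_1)$ and applying Jensen's inequality again,
$$B\ge e^{-C\kappa}.\tag{16}$$
This constant does not depend on $c_2$. By decreasing $c_2$, we ensure $B\ge\rho^{1/4}$.

*Step 2: The numerator of (1).* Put
$$w(x)=(\ell(x)+\rho)^{-1/2}\,1_{\{\|x\|\le1/\rho\}}.$$
We have $P(x\in T_*)=1-(1-\gamma(T)\ell)^J\ge\rho'\ell/(1+\rho\ell)$. Moreover,
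$$\sqrt\ell\ \ge\ \frac{\ell}{\sqrt{\ell+\rho}\,(1+\rho\ell)}\ \ge\ \frac{\sqrt\ell}{1+\rho\ell}-\sqrt\rho\ \ge\ \sqrt\ell-\frac{\sqrt\rho}2\,\ell-\sqrt\rho .$$
Since $\gamma(\|x\|>1/\rho)\le d\rho^2\le\rho$, the integral of $\sqrt\ell$ over this set is at most $\sqrt\rho$. Hence the random variable $\rho'^{-1}\int_{T_*}w\,d\gamma$ has mean at least $B-3\sqrt\rho$. It lies in $[0,\rho^{-1/2}]$. Therefore, with probability at least $\rho$,
$$\int_{T_*}w\,d\gamma\ge\rho'(B-4\sqrt\rho).\tag{17}$$

*Step 3: The denominator of (1).* Define
$$H(\theta)=E_Z\big[(w^21_{T_*})(\theta+\sigma Z)\big]\le\sum_{j=1}^JE_Z\big[(w^21_{O_jT})(\theta+\sigma Z)\big].$$
For fixed $\theta$, the summands are independent, and by (15) they lie in $[0,\rho^9]$. Their sum has mean $\rho'E_Z[(w^2\ell)(\theta+\sigma Z)]\le\rho$, and hence variance at most $\rho^{10}$. Bernstein's inequality [4] gives
$$P\big(H(\theta)>\rho+\rho^2\big)\le\exp(-\rho^{-6}/3).$$

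Since $w^2\le1/\rho$, the function $H$ is Lipschitz with constant $1/(\rho\sigma)\le\rho^{-2}$. For $\|\theta\|\ge2/\rho$, we have $H(\theta)\le Q(1/\rho)/\rho\le\rho$. The ball of radius $2/\rho$ has a $\rho^4$-net with at most $(1+4\rho^{-5})^d\le e^{6L/\rho}$ points. A union bound over this net shows that
$$\sup_\theta H(\theta)\le\rho+2\rho^2\tag{18}$$
fails with probability at most $\exp(6L/\rho-\rho^{-6}/3)<\rho$.

*Step 4: The error set.* Fix rotations for which (17) and (18) both hold. The set $\bigcup_jO_jA_0$ has the form (3), contains $T_*$, and has probability at most $Jp\le\rho$. Lower its threshold until the probability equals $\rho$, and call the result $A$. The threshold stays positive because $\rho<1/2$.

Apply (1) with $h=w1_{T_*}$. For every $q\in\mathcal M_\sigma$,
$$F_q(A)\ge\frac{\rho'^2(B-4\sqrt\rho)^2}{\rho+2\rho^2}\ge\rho B^2(1-C\rho^{1/4}).$$
With (16), this gives $\log G\le C\kappa+\rho^{1/11}$. ∎

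*Proof of Remark 1:* Here $\kappa\to0$, so $B\to1$. For $h=w1_{T_*}$, (17) gives $\int h\,d\gamma\ge(1-o(1))\rho$. Since $\gamma\in\mathcal M_\sigma$, (18) gives $\int h^2d\gamma\le(1+o(1))\rho$. Hence $\int_A(h-1)^2d\gamma=o(\rho)$.

The set $A'=\{h\ge1/2\}$ therefore satisfies $\gamma(A\setminus A')=o(\rho)$. On the other hand, (18) gives $q(A')\le5\rho$ for every $q\in\mathcal M_\sigma$. With probability tending to one, none of $o(1/\rho)$ runs lands in $A'$. The contribution of $A\setminus A'$ to $\hat\rho$ has mean $o(\rho)$, and Markov's inequality finishes the proof. Both estimates hold conditionally on the past, which covers adaptive choices of $q$. ∎

## REFERENCES

[1] D. E. Amos, "Computation of modified Bessel functions and their ratios," *Math. Comp.*, vol. 28, pp. 239–251, 1974.

[2] Y. Bai, A. B. Dieker, and H. Lam, "Curse of dimensionality in rare-event simulation," in *Proc. Winter Simulation Conf.*, 2023.

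[3] J. Beh and J. Morio, "Optimal importance sampling densities for estimating several expectations at once," arXiv:2611.20831, 2026.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.

[5] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.

[6] J. A. Bucklew, S. Nitinawarat, and J. Wierer, "Universal simulation distributions," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[7] J. A. Bucklew and R. Radeke, "On the Monte Carlo simulation of digital communication systems in Gaussian noise," *IEEE Trans. Commun.*, vol. 51, 2003, doi:10.1109/TCOMM.2003.809280.

[8] A. De and R. A. Servedio, "Weak learning convex sets under normal distributions," in *Proc. Conf. Learning Theory*, 2021.

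[9] R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Math. J.*, vol. 167, pp. 969–993, 2018.

[10] P. Glasserman and Y. Wang, "Counterexamples in importance sampling for large deviations probabilities," *Ann. Appl. Probab.*, vol. 7, pp. 731–746, 1997.

[11] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inform. Theory*, vol. 39, pp. 752–772, 1993.

[12] H. J. Landau and L. A. Shepp, "On the supremum of a Gaussian process," *Sankhyā A*, vol. 32, pp. 369–378, 1970.

[13] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, pp. 1302–1338, 2000.

[14] J. Lehec, "Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup," *Ann. Fac. Sci. Toulouse Math.*, vol. 25, pp. 191–204, 2016.

[15] P. Lorek, R. Nowak, R. Topolnicki, T. Trzciński, and M. Zięba, "Robust importance sampling for rare events via constrained Gaussian mixtures," arXiv:2610.07485, 2026.

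[16] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807. Berlin, Germany: Springer, 2003, pp. 169–187.

[17] A. B. Owen, Y. Maximov, and M. Chertkov, "Importance sampling the union of rare events with an application to power systems analysis," *Electron. J. Statist.*, vol. 13, pp. 231–254, 2019.

[18] J. S. Sadowsky and J. A. Bucklew, "On large deviations theory and asymptotically efficient Monte Carlo estimation," *IEEE Trans. Inform. Theory*, vol. 36, pp. 579–588, 1990.

[19] H.-J. Schlebusch, "On the asymptotic efficiency of importance sampling techniques," *IEEE Trans. Inform. Theory*, vol. 39, pp. 710–715, 1993.

[20] K. S. Shanmugam and P. Balaban, "A modified Monte-Carlo simulation technique for the evaluation of error rate in digital communication systems," *IEEE Trans. Commun.*, vol. COM-28, pp. 1916–1924, 1980.

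[21] Q. Wang, A. Katsevich, and S. Tong, "Geometry-informed importance sampling for rare events," arXiv:2610.27442, 2026.
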